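# The exact control condition for strong convergence of multi-step projection methods with symmetric split feasibility constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-step method that treats $m\ge3$ consistent split feasibility constraints in a Hilbert space one after another. The step sizes of the $n$th sweep may vary arbitrarily in $[a_n,b]$, where $0\le a_n\le1\le b<2$. We prove that the method converges strongly for all centrally symmetric constraints and all such step sizes if and only if
$$\sum_n n^{-3/2}(a_1+\cdots+a_n)^{1/2}=\infty .$$
When the series converges, three closed subspaces give a counterexample. We also consider products of projections onto three closed subspaces in which every subspace recurs within $M(n)$ steps after time $n$, with $M$ nondecreasing. All such products converge strongly if and only if $\sum_n 1/(n\sqrt{M(n)})=\infty$. Thus delays of order $\log^2n$ are harmless, and delays of order $\log^{2+\varepsilon}n$ are not. Finally, for arbitrary consistent closed convex constraints and step sizes in $[1/M,b]$, we prove the rate of asymptotic regularity $n^{-c/\sqrt M}$. The worst-case number of sweeps needed to guarantee a fixed small residual is $\exp(\Theta(\sqrt M))$.

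**MSC:** Primary 47J25; 46C05; secondary 47H09; 65K15

**Keywords:** multi-step method; split feasibility problem; products of projections; strong convergence; asymptotic regularity

## 1 Introduction

A multi-step method for finitely many constraints is specified by

- the constraints;
- the step size used for each constraint;
- the times at which each constraint is visited.

This paper determines how unevenly the constraints may be treated before strong convergence is lost. We first describe the setting.

### Split feasibility problem

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $A_i:H\to H_i$ be linear with $\|A_i\|\le1$, and let $Q_i\subset H_i$ be closed and convex. We assume throughout that
$$\Omega:=\{x\in H: A_ix\in Q_i,\ i=1,\dots,m\}\ne\emptyset .$$
The constraints are called *symmetric* if there is $p\in H$ with $2A_ip-Q_i=Q_i$ for all $i$. Consistent affine constraints are symmetric, and so are balls, slabs and ellipsoids with a common center.

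### Multi-step methods

A *sweep* applies the maps $I-\lambda_{i,n}A_i^*(I-P_{Q_i})A_i$ of Byrne [1] for $i=1,\dots,m$ in turn. Ceng, Pang and Wen [2] use more general sweeps as the inner part of a regularized algorithm for triple hierarchical variational inequalities. They keep the step sizes bounded away from zero and require them to vary slowly; see conditions (C5), (C8) and (C9) there. Their theorem also assumes, rather than proves, a rate of decay for the residual of the sweep. We ask what the sweep itself guarantees when such restrictions are removed.

### Products of projections

If $A_i=I$ and all step sizes are $0$ or $1$, we obtain products of projections in an arbitrary order. For closed subspaces, such products always converge weakly [3]. They converge strongly if the order is cyclic [4, 5], or if every index recurs with bounded delay [6].

Melo, da Cruz Neto and de Brito [7] extended strong convergence to quasi-normal orders; see also Thimm [8]. In these orders, disjoint blocks of bounded length containing all indices occur at times $r_1<r_2<\cdots$, and $\sum1/r_l=\infty$.

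In the opposite direction, Paszkiewicz [9] constructed a divergent product of five projections, and Kopecká and Müller [10] constructed one of three; see also [11]. To our knowledge, the boundary between these positive and negative results has not been located.

**Problem 1.1** For which sequences $\{a_n\}\subset[0,1]$ does the condition $\lambda_{i,n}\ge a_n$ guarantee strong convergence? How rarely may a subspace be visited?

We solve the first question for symmetric constraints. The exact condition is
$$\sum_{n=1}^\infty\frac{\sqrt{a_1+\cdots+a_n}}{n^{3/2}}=\infty. \tag{1.1}$$
Symmetry cannot simply be omitted, since alternating projections onto two convex sets may fail to converge strongly [12]. Two special cases of (1.1) are worth recording.

- If $\{a_n\}$ is nonincreasing, it reads $\sum\sqrt{a_n}/n=\infty$. So $a_n=\log^{-2}(n+2)$ suffices, while $a_n=\log^{-2-\varepsilon}(n+2)$ does not.
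- If complete sweeps are required exactly at times $r_1<r_2<\cdots$, it reads $\sum(l\,r_l)^{-1/2}=\infty$. This is strictly weaker than $\sum1/r_l=\infty$.

For three subspaces we also solve the second question (Corollary 3.1). The case $a_n\equiv0$ gives a new proof of the theorem of Kopecká and Müller.

Theorem 3.2 is the quantitative counterpart, and it needs no symmetry. For cyclic products of projections onto subspaces, the increments decay at least like $1/n$; see [13, 14]. With step sizes that vary freely in $[1/M,b]$, we obtain the rate $n^{-c/\sqrt M}$ for all consistent closed convex constraints. The order $M^{-1/2}$ of the exponent cannot be improved with a prefactor independent of $M$.

The main work is the counterexample. As in [9–11], a vector is dragged through an orthonormal sequence by small rotations. Here this must be done with a prescribed number of steps, with the optimal loss, and in the presence of arbitrarily placed compulsory steps. We achieve this by encoding many constraints in the frequencies at which three projections alternate, in the manner of a switched-capacitor circuit.

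## 2 Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. They depend at most on $m$ and $b$, and they are absolute in the construction of the counterexample. Put
$$\rho(x):=\max_i\operatorname{dist}(A_ix,Q_i).$$
This function is $1$-Lipschitz and weakly lower semicontinuous, and it vanishes exactly on $\Omega$.

**Lemma 2.1** *Let $\lambda\in[0,2]$, $d=\operatorname{dist}(A_ix,Q_i)$ and $x'=x-\lambda A_i^*(I-P_{Q_i})A_ix$. Then $\|x'-x\|\le\lambda d$, and for every $y\in H$,*
$$\|x'-y\|^2\le\|x-y\|^2-\lambda(2-\lambda)d^2+2\lambda d\,\rho(y).$$

*Proof* Put $r=(I-P_{Q_i})A_ix$. The characterization of the projection gives $\langle r,P_{Q_i}A_ix-P_{Q_i}A_iy\rangle\ge0$. Hence $\langle A_i^*r,x-y\rangle\ge d^2-d\rho(y)$. Expand the square and use $\|A_i^*r\|\le d$. □

**Lemma 2.2** *For $\{a_n\}\subset[0,1]$ and $j\ge0$, put*
$$\bar a_j=2^{-j}\sum_{2^j<n\le2^{j+1}}a_n,\qquad \mu_j=\Big(2^{-j}\sum_{n\le2^{j+1}}a_n\Big)^{1/2}.$$
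*Then each of the conditions $\sum\mu_j=\infty$ and $\sum\sqrt{\bar a_j}=\infty$ is equivalent to* (1.1).

*Proof* The first equivalence follows by grouping the terms of (1.1) dyadically. The second follows from
$$\sqrt{\bar a_j}\le\mu_j\le2^{-j/2}+\sum_{i\le j}2^{(i-j)/2}\sqrt{\bar a_i}.\qquad □$$

The counterexample is built from paths that move normally to some linear constraints while almost satisfying them. The next definition makes this precise.

**Definition 2.1** A *network* is a finite family $\{\ell_\xi\}_{\xi\in\Gamma}$ of vectors in a Hilbert space $X$, called *channels*. The coordinates of $\Phi y:=(\langle y,\ell_\xi\rangle)_\xi\in\mathbb R^\Gamma$ are the *readings* at $y$.

A *program with step $h>0$* consists of points $y_0,\dots,y_N\in X$, *modes* $S_n\subset\Gamma$, and *controls* $u_n\in\mathbb R^\Gamma$ supported in $S_n$, such that
$$y_n=y_{n-1}+h\Phi^*u_n,\qquad n=1,\dots,N.$$
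The channels in $S_n$ are *active* at step $n$. The *duration* of the program is $hN$, and
$$\text{cost}:=h\sum_n\Big(\|u_n\|^2+\sum_{\xi\in S_n}\langle y_{n-1},\ell_\xi\rangle^2\Big),\qquad \text{load}:=\max_n\|u_n\|^2+\max_n\|\Phi y_n\|^2 .$$

**Definition 2.2** Let $\tau_\xi>0$, and let $f_\xi$ ($\xi\in\Gamma$) be new orthonormal vectors orthogonal to $X$. The *split network* has the channels
$$\ell_{\xi^+}=\ell_\xi-\tau_\xi^{-1/2}f_\xi,\qquad \ell_{\xi^-}=\tau_\xi^{-1/2}f_\xi .$$
Its reading operator is denoted by $\Phi'$.

We have $\ell_{\xi^+}+\ell_{\xi^-}=\ell_\xi$, and $\|\Phi'x\|=\|\Phi x\|$ for $x\in X$. The next lemma says that $\xi$ behaves as active when its two halves alternate faster than the time $\tau_\xi$, and as inactive when they alternate much more slowly.

**Lemma 2.3** *Let a program with step $h$ be given, with $h\|\Phi\|^2\le B$. Let $R\ge2$, and let $h,h',\tau_\xi,s_n$ be powers of two with $h'\le\tau_\xi\le h/R$ and $h'\le s_n\le h$. For each $n$, let $S_n',S_n''$ be sets of channels of the split network such that every $\xi\in\Gamma$ satisfies one of the following:*

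(i) *$\xi\in S_n$, $\xi^+\in S_n'$, $\xi^-\in S_n''$, and $s_n\le B\tau_\xi$;*

(ii) *$\xi\notin S_n$, $\xi^+\in S_n'\setminus S_n''$, $\xi^-\in S_n''\setminus S_n'$, and $s_n\ge R\tau_\xi$;*

(iii) *$\xi\notin S_n$, and at least one of $\xi^+,\xi^-$ lies outside $S_n'\cup S_n''$.*

*Then the split network has a program with step $h'$ and doubled duration that uses only the modes $S_n',S_n''$ and is at $y_n$ at time $2nh$. For a constant $C_B$ depending only on $B$,*
$$h'\|\Phi'\|^2\le C_B,\qquad \text{load}'\le C_B\,\text{load},\qquad \text{cost}'\le C_B\Big(\text{cost}+\frac{\text{duration}\cdot\text{load}}R\Big).$$

*Proof* The first bound follows from $\|\Phi'\|^2\le2\|\Phi\|^2+3/h'$.

Fix $n$, and write $r=\Phi y_{n-1}$ and $u=u_n$. Replace step $n$ by a time interval of length $2h$ in which $S_n'$ and $S_n''$ alternate, in phases of length $s_n$. Let $\phi_\xi^\pm$ be the integral of the control of $\xi^\pm$ over the elapsed part of this interval. The readings at the current point $y$ are
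$$\langle y,\ell_{\xi^-}\rangle=\frac{\phi^-_\xi-\phi^+_\xi}{\tau_\xi},\qquad \langle y,\ell_{\xi^+}\rangle=r_\xi+(\Phi\Phi^*\phi^+)_\xi+\frac{\phi^+_\xi-\phi^-_\xi}{\tau_\xi}. \tag{2.1}$$

In case (i), apply the control $u_\xi$ to $\xi^+$ during the phases of $S_n'$, and to $\xi^-$ during those of $S_n''$. Then $|\phi_\xi^+|\le h|u_\xi|$ and $|\phi^+_\xi-\phi^-_\xi|\le B\tau_\xi|u_\xi|$.

In cases (ii) and (iii), give $\xi^-$ the control zero, and divide the active time of $\xi^+$ into *sessions*. In case (ii), each phase of $S_n'$ is a session. In case (iii), all the active time of $\xi^+$, if there is any, forms one session. Every session has length at least $R\tau_\xi\ge2\tau_\xi$. Apply to $\xi^+$ the control $-r_\xi$ during the first $\tau_\xi$ units of each session, the control $r_\xi$ during the last $\tau_\xi$ units, and zero in between. The initial and final parts, which we call *exceptional*, have total length at most $2h/R$. Also $|\phi_\xi^+|\le\tau_\xi|r_\xi|\le h|r_\xi|/R$.

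All changes of control occur at multiples of $h'$. At the end of the interval $\phi^+=\phi^-=hu$, so $y=y_n$. At all times,
$$\|\Phi\Phi^*\phi^+\|\le B(\|u\|+\|r\|/R).$$
Together with (2.1), this bounds the load.

In cases (ii) and (iii), $\phi_\xi^+=0$ whenever $\xi^-$ is active, so $\xi^-$ then has reading zero. When $\xi^+$ is active at a nonexceptional time, $\phi^+_\xi=-\tau_\xi r_\xi$, so its reading is $(\Phi\Phi^*\phi^+)_\xi$. Hence the cost of the interval is at most
$$C_Bh\Big(\|u\|^2+\sum_{\xi\in S_n}r_\xi^2+\|r\|^2/R\Big).$$
Summing over $n$ completes the proof. □

## 3 Algorithms and convergence results

Fix $b\in[1,2)$.

**Algorithm 3.1** Given $x_0\in H$ and step sizes $\lambda_{i,n}\in[0,b]$, compute for $n\ge1$
$$\begin{cases}z_{0,n}=x_{n-1},\\ z_{i,n}=z_{i-1,n}-\lambda_{i,n}A_i^*(I-P_{Q_i})A_iz_{i-1,n},& i=1,\dots,m,\\ x_n=z_{m,n}.\end{cases}$$

Put $d_{i,n}=\operatorname{dist}(A_iz_{i-1,n},Q_i)$ and
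$$D_n=\sum_i\lambda_{i,n}d_{i,n}^2,\qquad \Delta_n=\sum_i\|z_{i,n}-z_{i-1,n}\|.$$
Thus $\Delta_n\ge\|x_n-x_{n-1}\|$ is the length of the $n$th sweep. Lemma 2.1 gives $\Delta_n\le\sqrt{2mD_n}$ and
$$\|x_n-y\|^2\le\|x_{n-1}-y\|^2-(2-b)D_n+2\sqrt{2mD_n}\,\rho(y),\qquad y\in H. \tag{3.1}$$
In particular,
$$\sum_nD_n\le\frac{\operatorname{dist}(x_0,\Omega)^2}{2-b}. \tag{3.2}$$
If $\lambda_{i,n}\ge a_n$ for all $i$, with $a_n\in[0,1]$, then $\rho(x_n)\le\max_id_{i,n}+\Delta_n$ yields
$$a_n\rho(x_n)^2\le6mD_n. \tag{3.3}$$

**Theorem 3.1** *Let $m\ge3$, and let $\{a_n\}$ be any sequence in $[0,1]$. The following statements are equivalent.*

(a) *Condition* (1.1) *holds.*

(b) *For all symmetric constraints, all $x_0$ and all $\lambda_{i,n}\in[a_n,b]$, the sequence generated by Algorithm* 3.1 *converges strongly to a point of $\Omega$.*

(c) *The sequence converges strongly whenever $H=\ell^2$, $A_i=I$, the $Q_i$ are closed subspaces, and $\lambda_{i,n}\in\{a_n,1\}$.*

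*Proof* Clearly (b) implies (c). Step 1 shows that (a) implies (b). Steps 2–6 show that (c) fails when (a) fails.

**Step 1.** We prove that, for symmetric constraints, $\{x_n\}$ converges strongly to a point of $\Omega$ whenever some sequence $\{w_n\}\subset[0,1]$ satisfies (1.1) and $\sum w_n\rho(x_n)^2<\infty$. By (3.2) and (3.3), one may take $w_n=a_n$.

After a translation, the center of symmetry is $0$. Then $\rho(-y)=\rho(y)$, and $\|x_n\|$ is nonincreasing. Put $G_s=\sum_{n\le s}\sqrt{D_n}$. For $t<s$, sum (3.1) over $t<n\le s$ with $y=-x_s$ to get
$$4\|x_s\|^2\le\|x_t+x_s\|^2+CG_s\rho(x_s).$$
By the parallelogram law, as in Bruck's argument for even functions [15],
$$\|x_t-x_s\|^2\le2(\|x_t\|^2-\|x_s\|^2)+CG_s\rho(x_s).$$
If $\liminf G_s\rho(x_s)=0$, letting $s\to\infty$ along a suitable subsequence shows that $\{x_t\}$ is a Cauchy sequence.

Suppose instead that $G_s\rho(x_s)$ is bounded away from zero for large $s$. Then, with sums over large $j$,
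$$\sum_j2^j\bar w_jG_{2^{j+1}}^{-2}<\infty .$$
Hardy's inequality and (3.2) give $\sum G_n^2/n^2<\infty$, and hence $\sum_j2^{-j}G_{2^{j+1}}^2<\infty$. By the Cauchy–Schwarz inequality, $\sum\sqrt{\bar w_j}<\infty$. This contradicts Lemma 2.2.

So $\{x_n\}$ converges strongly. Since $\sum w_n=\infty$, we have $\liminf\rho(x_n)=0$, and the limit lies in $\Omega$.

**Step 2.** We state the counterexample in quantitative form.

Suppose that (1.1) fails, so that $\sum\mu_j<\infty$. It suffices to treat $m=3$, since the other subspaces may be taken equal to $H$. Define $k_j$ by
$$\frac1{k_j}=\sum_{i\ge1}2^{-|i-j|}\big(\mu_i+i^{-3/2}\big),\qquad j\ge1.$$
Then
$$\sum_j\frac1{k_j}<\infty,\qquad k_j\le j^{3/2},\qquad k_j\mu_j\le1,\qquad \frac12\le\frac{k_{j+1}}{k_j}\le2. \tag{3.4}$$

*Claim.* There are absolute constants $j_*$ and $\delta\in(0,\frac12]$ with the following property. Let $j_0\ge j_*$ satisfy $\sum_{j\ge j_0}1/k_j\le\delta$. Then there exist closed subspaces $V_1,V_2,V_3$ of $\ell^2$, an orthonormal sequence $\{e_j\}$, and indices $i_n\in\{1,2,3\}$ for $n>2^{j_0}$, such that Algorithm 3.1 with
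$$A_i=I,\qquad Q_i=V_i,\qquad x_0=e_{j_0},\qquad \lambda_{i_n,n}=1,\qquad\text{all other }\lambda_{i,n}=a_n$$
satisfies
$$\langle x_{2^j},e_j\rangle\ge\tfrac12\qquad\text{for all }j\ge j_0. \tag{3.5}$$
Moreover, $e_{j_0}=q_1+q_2+q_3$ with $q_i\perp V_i$ and $\|q_i\|\le C2^{j_0}$.

Since $e_j\rightharpoonup0$, (3.5) excludes strong convergence. It remains to prove the claim.

**Step 3.** We construct a network that rotates $e_j$ into $e_{j+1}$ at cost $C/k_j$.

For $j\ge j_0-1$, let $L_j$ be the least power of two that is at least $j^{3/4}$, and put
$$\Lambda_j=L_j^4,\qquad T_j=2^{j-5},\qquad h_j=T_j/L_j^6,\qquad \sigma_j=\sqrt{k_j/T_j}.$$
We often omit the index $j$. Note that $1\le k\le L^2$, $h\sigma^2\le L^{-4}$, and $\Lambda_j\le\Lambda_{j+1}\le16\Lambda_j$. Write $e=e_j$ and $e'=e_{j+1}$.

For $\nu=(d,i)\in\{1,2\}\times\{1,\dots,L-1\}$, take a new unit vector $g_\nu$, orthogonal to all other basis vectors. Put $\omega_\nu=L^{-d/2}$, so that $\sum\omega_\nu^2\le2$. *Block $j$* consists of the channels
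$$\ell_{\nu,\beta}=h^{-1/2}g_\nu-\beta\sigma\omega_\nu(e+e')\quad(\beta=0,1),\qquad \ell_*=\sigma e'-h^{-1/2}\sum_\nu\omega_\nu g_\nu,$$
together with two *weak channels* $\sigma e/k$ and $\sigma e'/k$. For this block,
$$h\|\Phi\|^2\le C,\qquad \|\Phi e\|+\|\Phi e'\|\le C\sigma. \tag{3.6}$$

For $0\le l\le L^2$, put $\theta_l=l/L^2$, and let $v_l$ be the unit vector in the direction of $(1-\theta_l)e+\theta_le'$. We pass from $v_l$ to $v_{l+1}$ in $\Lambda$ steps of size $h$. The total duration will be $L^2\Lambda h=T$.

Write $l=l_1L+l_2$ with $0\le l_1,l_2<L$. Put $\beta_{(d,i)}=1$ if $i\le l_d$, and $\beta_{(d,i)}=0$ otherwise. The active channels are $\ell_*$, the weak channels, and the $\ell_{\nu,\beta_\nu}$. Since $\sum\omega_\nu^2\beta_\nu=\theta_l$,
$$\ell_*+\sum_\nu\omega_\nu\ell_{\nu,\beta_\nu}=\sigma w,\qquad\text{where } w:=(1-\theta_l)e'-\theta_le\perp v_l. \tag{3.7}$$

In the first step, apply to $\ell_{\nu,\beta_\nu}$ the control $u_\nu=-\langle v_l,\ell_{\nu,\beta_\nu}\rangle$, which is $O(\sigma\omega_\nu)$. In the next $\Lambda-2$ steps, move by $v_{l+1}-v_l$ at constant velocity. In the last step, apply the controls $-u_\nu$. The final point is $v_{l+1}$.

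The middle steps are possible with small controls. Indeed, $v_{l+1}-v_l$ is $O(L^{-2})w$ plus a vector of norm $O(L^{-4})$ in $\operatorname{span}\{e,e'\}$. So the required velocity is $O(1/T)w$ plus a vector of norm $O(1/(TL^2))$ in that plane. We produce the first part by (3.7) and the second by the weak channels. Since $1/(T\sigma)=\sigma/k$, the control has norm $O(\sigma/k)$.

During the middle steps, the current point has the form
$$y=v_l+h^{1/2}\sum_\nu u_\nu g_\nu+\eta,\qquad \eta\in\operatorname{span}\{e,e'\},\quad\|\eta\|\le CL^{-2}.$$
Hence $\langle y,\ell_{\nu,\beta_\nu}\rangle=O(\sigma\omega_\nu L^{-2})$. By (3.7), $\langle y,\ell_*\rangle=O(\sigma L^{-2})$. The weak channels have readings $O(\sigma/k)$. All middle steps together therefore cost at most $CT\sigma^2/k^2=C/k$.

At every point of the program, the full vector of readings has norm $O(\sigma)$. So the $2L^2$ first and last steps cost at most $CL^2h\sigma^2\le C/k$, and the load is at most $C\sigma^2$.

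From now on, we regard this as a program for the network formed by blocks $j-1$, $j$ and $j+1$, where $j\ge j_0$. The two neighboring blocks are inactive. By (3.4) and (3.6), the bounds on the load and on $h\|\Phi\|^2$ persist.

Next we give each channel a *class* and a *rank*. Block $j$ uses the classes $1,\dots,4$ if $j$ is odd and $5,\dots,8$ if $j$ is even, one class for each pair $(d,\beta)$. The channel $\ell_{(d,i),1}$ has rank $L-i$, and $\ell_{(d,i),0}$ has rank $i$. The remaining three channels get rank $L$ in the first class of the block. Let $[p,u]$ denote the set of channels of class $p$ and rank at least $u$ in the three-block network.

Each mode used above is a disjoint union of four sets $[p,u]$, with $u=L-l_d$ or $u=l_d+1$. These sets contain only channels of block $j$. Replace each step by four steps, one for each of these sets, keeping the same controls. At the intermediate points the readings change by at most $h\|\Phi\|^2\|u_n\|\le C\|u_n\|$.

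We obtain a program from $e_j$ to $e_{j+1}$ that uses only modes $[p,u]$, with
$$\text{duration}=4T_j,\qquad\text{cost}\le C/k_j,\qquad\text{load}\le Ck_j2^{-j}. \tag{3.8}$$

**Step 4.** We reduce the number of modes to three by splitting every channel three times.

The splitting of a channel depends only on that channel and on the block $j'$ containing it. Thus the same final channels are used for all $j$. The halves of a channel remain in its block.

*First splitting.* For $\xi$ of class $p$ and rank $i$, take $\tau_\xi=\Lambda_{j'}^{8+i}$. Give $\xi^+$ class $1$ and rank $p$, and give $\xi^-$ class $2$ and rank $9-p$. In the program for block $j$, replace the mode $[p,u]$ by
$$S'=[1,p],\qquad S''=[2,9-p],\qquad s=\Lambda_j^{8+u}.$$
A channel of class $p$ belongs to block $j$. It satisfies (i) of Lemma 2.3 if $i\ge u$, and (ii) with $R=\Lambda_j$ if $i<u$. For a channel of class $p'\ne p$, the half $\xi^+$ is active only if $p'\ge p$, and $\xi^-$ only if $p'\le p$. So (iii) holds.

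Take $h'=\Lambda_{j-1}^9$. The required upper bounds on $\tau_\xi$ and $s$ hold for large $j$, because
$$\Lambda_{j+1}^{9+L_{j+1}}=\exp\big(O(j^{3/4}\log j)\big),\qquad\text{whereas}\qquad h_j=2^{j-O(\log j)}.$$

*Second splitting.* Now every channel has a class $q\in\{1,2\}$ and a rank $i\le8$. Take $\tau_\xi=\Lambda_{j'}^i$. Give $\xi^+$ the *color* $q$ and $\xi^-$ the color $3$. Replace the mode $[q,u]$ by
$$S'=\{\text{color }q\},\qquad S''=\{\text{color }3\},\qquad s=\Lambda_j^u.$$
Since $|j'-j|\le1$, the numbers $\Lambda_{j'}$ and $\Lambda_j$ differ by a factor of at most $16$. Hence a channel of class $q$ satisfies (i) if $i\ge u$, and (ii) with $R=c\Lambda_j$ if $i<u$. Channels of the other class satisfy (iii). The old step is $\Lambda_{j-1}^9$, and we take $h'=\Lambda_{j-1}$.

*Third splitting.* Take $\tau_\xi=1$. If $\xi$ has color $q$, give $\xi^+$ color $q+1$ and $\xi^-$ color $q+2$, modulo $3$. Replace the mode $\{\text{color }q\}$ by
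$$S'=\{\text{color }q+1\},\qquad S''=\{\text{color }q+2\},\qquad s=1.$$
Channels of color $q$ satisfy (i). Any other channel has one half of new color $q$, so it satisfies (iii). The old step is $\Lambda_{j-1}$, and we take $h'=1$.

If $j_*$ is large, Lemma 2.3 applies all three times, with an absolute $B$ and with $R=c\Lambda_j$. Each additional cost is at most $Ck_j/\Lambda_j\le C/k_j$.

We obtain a program from $e_j$ to $e_{j+1}$ with step $1$ and duration $32T_j=2^j$. Each of its modes consists of all channels of one color in the three blocks. The bounds on cost and load in (3.8) still hold.

**Step 5.** We define the subspaces and a comparison path.

Let $H$ have as orthonormal basis all the vectors $e_j$, $g_\nu$ and $f_\xi$ introduced above. Let $V_q$ be the orthogonal complement of all final channels of color $q$, taken from all blocks.

Concatenate the programs of Step 4, using the program for block $j$ at times $2^j<n\le2^{j+1}$. Let $i_n$ be the active color at time $n$, and put $y_n=e_{j_0}$ for $n\le2^{j_0}$. Then
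$$y_{2^j}=e_j,\qquad y_n-y_{n-1}\perp V_{i_n}. \tag{3.9}$$

Each final channel is $\pm f_\xi$, for a vector $f_\xi$ of the third splitting, plus a vector orthogonal to all those $f$'s. Distinct channels of the same color have distinct $\xi$. Hence $\|\sum u_\xi\ell_\xi\|^2\ge\sum u_\xi^2$ for finite combinations of channels of one color. By duality,
$$\operatorname{dist}(y,V_q)^2\le\sum_{\xi\text{ of color }q}\langle y,\ell_\xi\rangle^2. \tag{3.10}$$

We must also account for the blocks outside the three-block network. For $2^j\le n\le2^{j+1}$, the point $y_n$ can have nonzero readings there only through its coordinates along $\tilde e=e_{j-1}$ and $\tilde e=e_{j+2}$.

These coordinates vanish at the points of the program of Step 3, and those points recur every $32h_j$ steps. Splitting preserves $\|\Phi\tilde e\|$, so the coordinates change by at most $\|u_n\|\,\|\Phi\tilde e\|\le C\sigma_j^2$ per step. They are therefore bounded by $Ch_j\sigma_j^2\le C/k_j$. By (3.6), the readings of blocks $j\pm2$ have norm at most $C\sigma_j/k_j$. All remaining blocks have readings zero.

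Together with (3.10) and Step 4, this gives
$$\sum_{2^j<n\le2^{j+1}}\operatorname{dist}(y_{n-1},V_{i_n})^2\le\frac C{k_j},\qquad \rho(y_n)^2\le Ck_j2^{-j}\quad(2^j\le n\le2^{j+1}). \tag{3.11}$$

The weak channel $\sigma e_{j_0}/k$ of block $j_0$ is the sum of its eight descendants. Each descendant has norm at most $C$ and is orthogonal to one of the $V_q$. Since $k/\sigma=\sqrt{kT}\le C2^{j_0}$, this gives the decomposition of $e_{j_0}$ in the claim.

**Step 6.** We compare the iterates with the path $\{y_n\}$.

Let $n>2^{j_0}$. Since $\lambda_{i_n,n}=1$, we have $z_{i_n,n}\in V_{i_n}$. By (3.9), $\langle z_{i_n,n},y_n-y_{n-1}\rangle=0$. Hence
$$\langle x_n,y_n\rangle-\langle x_{n-1},y_{n-1}\rangle=\sum_{i\le i_n}\langle z_{i,n}-z_{i-1,n},y_{n-1}\rangle+\sum_{i>i_n}\langle z_{i,n}-z_{i-1,n},y_n\rangle .$$
The vector $z_{i,n}-z_{i-1,n}$ is orthogonal to $V_i$ and has norm $\lambda_{i,n}d_{i,n}$. So the absolute value of this difference is at most $\sqrt{D_nK_n}$, where
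$$K_n=\operatorname{dist}(y_{n-1},V_{i_n})^2+3a_n\big(\rho(y_{n-1})^2+\rho(y_n)^2\big).$$
For $n\le2^{j_0}$ the same estimate holds with the first term of $K_n$ omitted.

By (3.4) and (3.11),
$$\sum_nK_n\le C\sum_{j\ge j_0}\Big(\frac1{k_j}+k_j\mu_j^2\Big)\le C\delta .$$
All step sizes are at most $1$, so (3.2) gives $\sum D_n\le1$. Therefore
$$|\langle x_{2^j},e_j\rangle-1|\le\sqrt{C\delta}\le\tfrac12$$
if $\delta$ is small enough. This proves the claim and the theorem. □

We next consider products $x_n=P_{Q_{i_n}}x_{n-1}$. They are the case $A_i=I$ of Algorithm 3.1 in which $\lambda_{i_n,n}=1$ and all other step sizes vanish.

When $m=3$, every interval $\mathcal I$ of consecutive times in which all three indices occur contains a time $s$ such that
$$\rho(x_s)^2\le\sum_{n\in\mathcal I}D_n. \tag{3.12}$$
Indeed, divide $\mathcal I$ into maximal runs of equal indices. Some three consecutive runs have distinct indices, since otherwise only two indices would occur. Let $s$ be the last time of the middle run. Projections are idempotent, so $x_s$ lies in the middle set and is within one step of each of the other two.

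**Corollary 3.1** *Let $M:\mathbb N\to\{3,4,\dots\}$ be nondecreasing. Call a sequence $\{i_n\}\subset\{1,2,3\}$ admissible if*
$$\{i_n,\dots,i_{n+M(n)-1}\}=\{1,2,3\}\qquad\text{for all large }n.$$
*The sequence $P_{V_{i_n}}\cdots P_{V_{i_1}}x_0$ converges strongly for all closed subspaces $V_1,V_2,V_3$ of $\ell^2$, all $x_0$ and all admissible $\{i_n\}$ if and only if*
$$\sum_{n=1}^\infty\frac1{n\sqrt{M(n)}}=\infty. \tag{3.13}$$

*Proof* Condition (3.13) is equivalent to $\sum_jM(2^j)^{-1/2}=\infty$. Suppose that it holds. For large $j$, the interval $(2^j,2^{j+1}]$ contains $\lfloor2^j/M(2^{j+1})\rfloor$ disjoint intervals in which all indices occur. Choose in each a time satisfying (3.12), and let $w_n$ be the indicator of the chosen times. Then
$$\sum w_n\rho(x_n)^2<\infty,\qquad \sqrt{\bar w_j}\ge M(2^{j+1})^{-1/2}-2^{-j/2}.$$
Lemma 2.2 and Step 1 give strong convergence.

Suppose that (3.13) fails. Define
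$$r_1=1,\qquad r_{l+1}=r_l+\max\{1,\lfloor M(\lceil r_l/2\rceil)/6\rfloor\},$$
and let $a_n$ be the indicator of $\{r_l\}$. Then
$$a_1+\cdots+a_n\le\sqrt n+1+\frac{12n}{M(\lceil\sqrt n/2\rceil)},$$
so (1.1) fails.

The claim in Step 2 gives a divergent sequence with step sizes $0$ and $1$. Write it as a product of single projections. Every sweep after time $2^{j_0}$ contributes between one and three projections.

Suppose that the $t$th projection belongs to a sweep $n$ with $r_l\le n<r_{l+1}$. For large $t$ we have $t\ge n-2^{j_0}\ge r_l/2$. Starting from position $t$, the complete sweep $r_{l+1}$ is finished within
$$3(r_{l+1}-r_l+1)\le M(\lceil r_l/2\rceil)\le M(t)$$
projections. So the order is admissible. □

For the rate of asymptotic regularity, let $M$ be a positive integer and consider two conditions.

(W1) The numbers $\min\{1,\lambda_{1,n},\dots,\lambda_{m,n}\}$ have sum at least $1$ over any $M$ consecutive values of $n$. This holds, for example, if all $\lambda_{i,n}\ge1/M$.

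(W2) We have $m=3$ and $x_n=P_{Q_{i_n}}x_{n-1}$, and any $M$ consecutive indices $i_n$ include $1$, $2$ and $3$.

**Theorem 3.2**

(a) *For arbitrary closed convex constraints with $\Omega\neq\emptyset$, each of* (W1) *and* (W2) *implies*
$$\Delta_n\le C\,n^{-c/\sqrt M}\operatorname{dist}(x_0,\Omega),\qquad n\ge1,$$
*where $C,c>0$ depend only on $m$ and $b$.*

(b) *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all large $M$. There exist three closed subspaces, a unit vector $x_0$ and step sizes in $\{1/M,1\}$ such that $\Delta_n\ge\varepsilon_0$ for some $n\ge e^{c_0\sqrt M}$. The same is true for a product satisfying* (W2).

Thus, for fixed $m\ge3$ and fixed $\varepsilon\in(0,\varepsilon_0)$, the least time after which $\Delta_n\le\varepsilon\operatorname{dist}(x_0,\Omega)$ is guaranteed is $\exp(\Theta(\sqrt M))$.

*Proof* **Step 1.** We prove (a). We use an earlier iterate as comparison point, a device familiar from the last-iterate analysis of stochastic gradient descent [16].

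By (3.3) or (3.12), every interval $\mathcal I$ of $M$ consecutive times contains $s$ with $\rho(x_s)^2\le C\sum_{n\in\mathcal I}D_n$. Fix $N$, and put $J=\lfloor\log_2N\rfloor$. Let $\mathcal I_0=\{N\}$, and let $\mathcal I_j=(N-2^j,N-2^{j-1}]$ for $1\le j\le J$. Define
$$\epsilon_j=\sum_{n\in\mathcal I_j}D_n,\qquad E_j=\sum_{i\le j}\epsilon_i,\qquad F_j=\sum_{i\le j}2^{(i-j)/2}\epsilon_i .$$
We claim that
$$E_j\le C\sqrt M\,F_j. \tag{3.14}$$

If $2^{j-1}<M$, this follows from $F_j\ge2^{-j/2}E_j$. Otherwise $\mathcal I_j$ contains at least $2^{j-2}/M$ disjoint intervals of length $M$. So some $s\in\mathcal I_j$ satisfies $\rho(x_s)^2\le CM2^{-j}\epsilon_j$. Summing (3.1) over $s<n\le N$ with $y=x_s$ gives
$$E_{j-1}\le C\rho(x_s)\sum_{i\le j}\sqrt{2^i\epsilon_i}\le C\sqrt M\sum_{i\le j}2^{(i-j)/2}\sqrt{\epsilon_i\epsilon_j}\le C\sqrt M\,F_j .$$
Since $\epsilon_j\le F_j$, (3.14) follows.

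Put $U_j=\sum_{i\le j}F_i$. Then $U_j\le4E_j\le C\sqrt M(U_j-U_{j-1})$, and hence $U_{j-1}\le(1-c/\sqrt M)U_j$. Therefore
$$D_N=U_0\le4e^{-cJ/\sqrt M}E_J .$$
Now use (3.2) and $\Delta_N\le\sqrt{2mD_N}$.

**Step 2.** We prove (b) by reversing time in the counterexample.

Let $J=\lfloor c_1\sqrt M\rfloor$ and $N=2^J$. Take $a_n=1/M$ for $n\le N$, and $a_n=0$ afterwards. Then $\mu_i\le CM^{-1/2}\min\{1,2^{(J-i)/2}\}$, so
$$\sum_{j\ge j_0}\frac1{k_j}\le C\Big(\frac{J+1}{\sqrt M}+j_0^{-1/2}\Big).$$
For suitable absolute $c_1$ and $j_0$, the claim in the proof of Theorem 3.1 therefore applies for all large $M$.

Let $W$ be the product of the first $N$ sweeps. By (3.5), $\langle e_{j_0},W^*e_J\rangle\ge\frac12$. The decomposition $e_{j_0}=q_1+q_2+q_3$ gives $\rho(W^*e_J)\ge c$.

After the numbering of the subspaces is reversed, $W^*$ is again a product of $N$ sweeps with step sizes in $\{1/M,1\}$. Start from $e_J$, apply these sweeps, and continue with all step sizes equal to $1$. Sweep $N+1$ visits each subspace, so $\Delta_{N+1}\ge\rho(W^*e_J)\ge c$.

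For (W2), let $a_n=1$ if $n\le N$ is a multiple of $P=\lfloor M/6\rfloor$, and $a_n=0$ otherwise. The same estimates hold. In the reversed and continued product, a complete sweep is finished within $3(P+1)\le M$ projections from any position. So (W2) holds. One of the three projections in sweep $N+1$ moves the point by at least $c/3$, and at least $N-2^{j_0}$ projections precede it. □

**Remark 3.1** Regularization, as used in [2], changes the answer substantially. The following standard argument shows this. Let $W_n$ be the $n$th sweep, with $\lambda_{i,n}\in[a_n,b]$ and $a_n\in(0,1]$, and let
$$x_n=\epsilon_nu+(1-\epsilon_n)W_nx_{n-1},\qquad \epsilon_n\in(0,1),\quad\sum\epsilon_n=\infty,\quad\epsilon_n/a_n\to0 .$$
Put $p=P_\Omega u$. The iterates are bounded, and (3.1) and (3.3) give
$$\|x_n-p\|^2\le(1-\epsilon_n)\|x_{n-1}-p\|^2+\epsilon_nt_n,$$
where
$$t_n=2\langle u-p,x_n-p\rangle-c(1-\epsilon_n)\frac{a_n}{\epsilon_n}\rho(W_nx_{n-1})^2 .$$
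Along any subsequence with $t_n\ge0$ we have $\rho(x_n)\to0$, so its weak cluster points lie in $\Omega$. Thus $\limsup t_n\le0$, and [2, Lemma 2.8] gives $x_n\to p$. For example, $a_n=n^{-1/2}$ is allowed here, whereas Theorem 3.1 shows that it is insufficient without regularization, even for three subspaces.

**Remark 3.2** Theorem 3.1 is exact for every $m\ge3$, but Corollary 3.1 is exact only for three subspaces. For $m\ge4$, its counterexample remains available after copies of $H$ are inserted, at the price of a constant factor in the delays. On the other hand, (3.12) then holds with an additional factor $|\mathcal I|$, by the Cauchy–Schwarz inequality. Step 1 of the proof of Theorem 3.1 therefore gives strong convergence when $\sum1/(nM(n))=\infty$. We do not determine the exact condition on the delays for $m\ge4$.
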